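# Quantum state-agnostic work extraction from coherence at the Heisenberg limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much free energy must be dissipated when a battery is charged, under strict energy conservation, from $N$ sequentially arriving copies of a quantum state. If the agent carries a quantum memory of dimension $D$ between rounds, the optimal worst-case dissipation is $1+N/D^{2/r}$ up to logarithmic factors, where $r$ is the number of rationally independent transition frequencies of the system. Polylogarithmic dissipation therefore takes $(r/2+o(1))\log_2N$ qubits of memory. For pure qubits we find the exact order, $N/D^2+\ln N$. For a memory whose spectrum has width $\Delta$, the exact order is $N/\Delta^2+\ln N$ for every coherent state in every dimension. The lower bounds hold even if the state is known. The protocols use neither knowledge of the state nor an external phase reference, and they pay for the erasure of their records.

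**Introduction**—How large must an engine be to convert quantum coherence into work, when its fuel arrives one system at a time in an unknown state? Lumbreras, Huang, Hu, Gu and Tomamichel [1] showed that an adaptive agent can charge a battery from $N$ copies of an unknown pure qubit while dissipating only $O(\ln^3N)$. Later work treats the learning of pure states in higher dimension [2] and correlated sources [3,4]. The result of [1] assumes a degenerate Hamiltonian. If the levels differ, the rotation that diagonalizes the state violates energy conservation, and the free energy stored in coherence between levels is *locked* [5]. An agent that keeps only classical data then loses a fixed amount in every round.

Two ways of unlocking this energy are known. The first is to process many copies together [6], which also works for unknown states [7,8]. A block of $n$ copies loses $O(\ln n)$, but it has to be stored. The second is to use a coherent ladder as a phase reference [9,11]. For a known pure qubit, Korzekwa *et al.* [10] showed that a reusable reference approaches the full free energy as it grows, and falls short while it is bounded. Related results quantify the resources needed to implement a given unitary [12], to prepare states sequentially [13], or to sustain a laser beam [14]. They do not bound the dissipation of a general engine. To our knowledge, the optimal relation between the size of the engine and the work it leaves locked was unknown even for a known pure qubit.

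We find this relation for all finite-dimensional Hamiltonians and for mixed states. The locked work per copy falls as the inverse square of the energy range of the engine, the scaling familiar from the Heisenberg limit. It falls as $D^{-2/r}$ in the dimension, with an exponent set by the arithmetic of the spectrum. The lower bound comes from an inequality between dissipation and the escape rate of a random walk on the energy levels of the memory. The upper bounds are achieved by state-agnostic protocols. In the general case, the learning viewpoint of [1] is what removes the phase reference: the missing phase is treated as one more unknown parameter of the state.

**Extracting work with a memory**—We add a quantum memory to the model of [1,15] and allow general operations within a round. There are four subsystems.

- **Source ($A$).** A $d$-level system in a state $\rho$, with Hamiltonian $H=\sum_EE\,\Pi_E$ and Gibbs state $\gamma=e^{-\beta H}/Z$. We assume that $H$ is not a multiple of the identity, and choose units in which its extreme eigenvalues are $0$ and $1$.
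- **Battery ($B$).** A weight that starts at a sharp energy and is raised by translations $\Gamma_w$.
- **Reservoir ($R$).** A supply of finite-dimensional systems with arbitrary Hamiltonians, in Gibbs states at inverse temperature $\beta$.
- **Memory ($M$).** A finite-dimensional system whose Hamiltonian $H_M$ is chosen by the agent. It starts in its Gibbs state $\gamma_M$. We write $D$ for its dimension and $\Delta$ for its *width*, the difference between the extreme eigenvalues of $H_M$.

The agent also keeps a classical record of unlimited size, on which all its choices may depend. Round $k\in[N]$ has four steps.

1. The agent receives a copy of $\rho$ and draws a system $R$ from the reservoir.
2. It performs a finite adaptive sequence of unitaries and projective measurements. The unitaries act on $AMRB$ and commute with the total energy and with battery translations. The measurements act on $AMR$ and commute with its energy. Their outcomes are added to the record.
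3. The battery is dephased in energy, so that it has a definite gain $w_k$. The agent may record any function of $w_k$.
4. Systems $A$ and $R$ are discarded.

At the end the record $Y$ is erased at a work cost $\beta^{-1}\ell(Y)$. Here $\ell$ is a *code length* fixed in advance, meaning that $\sum_ye^{-\ell(y)}\le1$. This is the cost of Landauer erasure tuned to the distribution $e^{-\ell}$. The cumulative dissipation is

$$
W_{\rm diss}(N)=\beta^{-1}N\,S(\rho\|\gamma)-\mathbb E\Big[\sum_{k=1}^Nw_k-\beta^{-1}\ell(Y)\Big],\tag{1}
$$

where $S$ denotes entropy or relative entropy. A protocol is *state-agnostic* if it does not depend on $\rho$. The protocols of [1] have $D=1$.

Let $r(\rho)$ be the dimension over $\mathbb Q$ of the span of the frequencies $E-E'$ with $\Pi_E\rho\Pi_{E'}\ne0$. Let $r$ be the dimension of the span of all frequencies $E-E'$. A generic state, pure or mixed, has $r(\rho)=r$. Equally spaced levels have $r=1$, and generic levels have $r=d-1$.

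**Extracting work from a known state**—Knowing $\rho$ does not remove the dissipation. Heuristically, $n$ copies form a clock with about $n^{r(\rho)/2}$ distinguishable readings. The memory can hold only $D$ of them. The record can hold none, because its distribution does not depend on the origin of time. Timing information must therefore be discarded about once every $D^{2/r(\rho)}$ rounds.

To state this precisely, define the symmetric probability distribution

$$
a(\nu)=\sum_{E-E'=\nu}\|\Pi_E\sqrt\rho\,\Pi_{E'}\|_2^2 .\tag{2}
$$

Let $P$ be the matrix $P_{zz'}=a(z-z')$, indexed by the distinct eigenvalues of $H_M$. It describes a random walk that is killed when it leaves the spectrum of the memory. In Appendix A we prove that every protocol obeys

$$
\beta W_{\rm diss}(N)\ge-N\ln\|P\| .\tag{3}
$$

For the qubit state $(|0\rangle+|1\rangle)/\sqrt2$ this gives $\beta W_{\rm diss}(N)\ge N\sin^2\frac{\pi}{2D+2}$. For any state it gives

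$$
\frac{\beta W_{\rm diss}(N)}{N}\ge(\pi^2-o(1))\frac{I(\rho)}{\Delta^2}\qquad(\Delta\to\infty),\tag{4}
$$

where $I(\rho)=\frac12\|[H,\sqrt\rho]\|_2^2$ is the Wigner–Yanase skew information. For a pure state, $I(\rho)$ is the energy variance.

**Extracting work while keeping time**—Our protocols pass the copies through the memory and measure them there. Their dissipation is the excess of the code length of the record over $NS(\rho)$ (Appendix B).

For pure qubits, an obvious strategy stores $D-1$ copies in their symmetric subspace [16] and then empties the memory. It dissipates of order $N(\ln D)/D$. However, the energy of $n$ copies fluctuates only by $\sqrt n$. We therefore send its predictable part to the battery and store only the deviation. The difficulty is to keep the deviation inside the memory with certainty, without knowing the drift and without paying a logarithm for each correction. A code on dyadic time scales does this with $O(1)$ bits per $D^2$ rounds (Appendix C). The same code treats all mixed states when only the width is restricted.

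For mixed states and a small dimension, we use an $r$-dimensional ladder that starts in an energy eigenstate. Such a ladder acts as a phase reference with a uniformly random phase [9,17]. The agent can thus perform any measurement, but on a rotated version of $\rho$ that it does not know. It learns this version through weak couplings to one pointer qubit while it extracts work, in the spirit of gentle tomography [18]. The estimates also keep the ladder centered (Appendix D).

**Main Result**—*Fix $d$ and $H$. There is a constant $C$ such that the following hold for all $N\ge2$, $D\ge1$ and $\Delta\ge0$.*

*(i) For every $\rho$ with $[\rho,H]\ne0$ there is a constant $c_\rho>0$ such that every protocol of dimension at most $D$ and width at most $\Delta$, even one tailored to $\rho$, has*

$$
\beta W_{\rm diss}(N)\ge c_\rho\Big(\frac N{D^{2/r(\rho)}}+\frac N{(1+\Delta)^2}+\ln N\Big).
$$

*(ii) A state-agnostic protocol of width at most $\Delta$ achieves, for all states,*

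$$
\beta W_{\rm diss}(N)\le C\Big(\frac N{(1+\Delta)^2}+\ln N\Big).
$$

*(iii) A state-agnostic protocol of dimension at most $D$ achieves, for all states,*

$$
\beta W_{\rm diss}(N)\le C\Big(\frac{N\ln^4(2D)}{D^{2/r}}+\ln^3N\Big).
$$

*(iv) A state-agnostic protocol of dimension at most $D$ achieves, for all pure states,*

$$
\beta W_{\rm diss}(N)\le C\Big(\frac N{D^{2/(d-1)}}+\ln N\Big).
$$

Parts (i) and (ii) match for every coherent state. Parts (i) and (iv) match in the worst case over pure states whenever $r=d-1$, which includes all qubits. By (i) and (iii), polylogarithmic dissipation for all states needs $\frac r2\log_2N-O(\ln\ln N)$ qubits, and $\frac r2\log_2N$ qubits suffice.

The exponent $2/r(\rho)$ is also optimal for each individual state (Appendix D.3). An engine that loses at most $\varepsilon$ per copy in the long run therefore has minimal width $\Theta(\varepsilon^{-1/2})$, and minimal dimension $\varepsilon^{-r(\rho)/2}$ up to logarithms. This remains true if the memory is handed over in an arbitrary coherent state, since (3) then changes only by a term independent of $N$. The bound thus covers every finite reusable reference or catalyst.

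**Conclusion and outlook**—Polylogarithmic dissipation extends from degenerate pure qubits to all finite systems, and we have determined how much quantum memory this takes. Neither knowledge of the state nor an initial supply of coherence improves the exponents.

Several questions remain. We have not matched the constant in (4). We do not know whether the logarithms in (iii) can be removed. The protocol in (ii) uses exponentially many levels, although the protocol in (iii) is optimal in both dimension and width up to logarithms. Finally, our bounds concern expected work with slow thermal steps and exact energy conservation. At finite power, nearby frequencies cannot be resolved, and it would be useful to know what then replaces $r$.

## Appendix A: Lower bounds on the dissipation

Let $\mathcal G$ denote dephasing in the total energy of the systems on which it acts. It is the long-time average of the free evolution. It therefore commutes with partial traces, and with every map whose Kraus operators each change the energy by a definite amount. For a memory state $\mu$, define

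$$
\lambda(\mu)=S(\mathcal G(\rho\otimes\mu))-S(\mathcal G\mu)-S(\rho)=S(A|M)_{\mathcal G(\rho\otimes\mu)}-S(\rho),
$$

and $f(\mu)=S(\mathcal G\mu\|\gamma_M)\ge0$.

### 1. Free energy locked in one round

**Theorem 1.** *Let $\mu_k$ be the memory state after round $k$, conditioned on the record. For any initial state $\mu_0$,*

$$
\beta W_{\rm diss}(N)\ge\sum_{k=0}^{N-1}\mathbb E\,\lambda(\mu_k)-f(\mu_0).
$$

*Proof.* Fix the record before a round, and let $\mu$ be the memory state. In this proof $\Pi_E$ denotes the energy projectors of $AMR$.

An allowed unitary has the form $\sum_{E,E'}\Pi_{E'}U\Pi_E\otimes\Gamma_{E-E'}$, with $U$ unitary on $AMR$ [9]. This correspondence respects products, and it leaves operators that commute with the energy unchanged. A sequence $o$ of measurement outcomes therefore corresponds to a product $V_o$ of unitaries and projectors on $AMR$. The Kraus operator for outcomes $o$ and battery gain $w$ is $V_{o,w}=\sum_E\Pi_{E-w}V_o\Pi_E$, and

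$$
\sum_wV_{o,w}V_{o,w}^\dagger=\mathcal G(V_oV_o^\dagger)\le\mathbb 1 .
$$

The new record entry $Y_k$ consists of $o$ and a function of $w$. Hence the channel $\Phi:AMR\to Y_kAMR$ commutes with $\mathcal G$ and satisfies $\Phi(\mathbb 1)\le\mathbb 1$. It cannot decrease entropy, since $S(\Phi\tau\|\mathbb 1)\le S(\Phi\tau\|\Phi\mathbb 1)\le S(\tau\|\mathbb 1)$.

Apply this to $\mathcal G(\rho\otimes\mu)\otimes\gamma_R$. Subadditivity and the Gibbs variational principle on $AR$ give

$$
S(\mathcal G(\rho\otimes\mu))+S(\gamma_R)\le S(Y_k)+\mathbb E\,S(\mathcal G\mu')+\beta E'_{AR}+\ln Z+\ln Z_R .
$$

Here $\mu'$ is the new conditional memory state, and primed energies are final mean energies. Now insert $S(\gamma_R)=\beta E_R+\ln Z_R$ and $\mathbb Ew=E_A+E_M+E_R-E'_M-E'_{AR}$. The result is

$$
\beta\,\mathbb Ew-S(Y_k)\le S(\rho\|\gamma)-\lambda(\mu)+f(\mu)-\mathbb Ef(\mu').
$$

Average over the earlier record and sum over rounds. The terms in $f$ telescope, and the record entropies add up to $S(Y)\le\mathbb E\ell(Y)$. ∎

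### 2. The random walk on the memory spectrum

We use Stein's interpolation theorem for Schatten norms [19]. Let $F$ be a bounded holomorphic matrix function on a vertical strip, continuous up to the boundary. Suppose that $\|F\|_{p_0}\le M_0$ on one edge and $\|F\|_{p_1}\le M_1$ on the other. Then $\|F\|_p\le M_0^{1-\vartheta}M_1^\vartheta$ at a fraction $\vartheta$ of the way across, where $1/p=(1-\vartheta)/p_0+\vartheta/p_1$.

**Theorem 2.** *Every memory state satisfies $\lambda(\mu)\ge-\ln\|P\|$.*

*Proof.* Purify $\mu$ with an ancilla whose Hamiltonian is zero. This leaves the set of memory energies unchanged. By strong subadditivity it does not increase $\lambda$. So assume that $\mu$ is pure, with energy distribution $p$.

Put $B_t=\sum_E\sqrt{p(t-E)}\,\Pi_E$, so that $\sum_tB_t^2=\mathbb 1$. The block of $\mathcal G(\rho\otimes\mu)$ with total energy $t$ is isometric to $B_t\rho B_t$. Also $S(\mathcal G\mu)=S(p)$. Taking all powers on the supports, define

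$$
\phi(s)=\sum_t\operatorname{tr}\big(B_t^{1/s}\rho^{1/s}B_t^{1/s}\big)^s .
$$

The matrices in parentheses have rank independent of $s$, so $\phi$ is differentiable. We have $\phi(1)=1$ and

$$
\phi'(1)=\sum_t\operatorname{tr}\big[B_t\rho B_t\ln(B_t\rho B_t)-\rho B_t^2\ln B_t^2-B_t^2\rho\ln\rho\big]=-\lambda(\mu).
$$

Moreover, by (2),

$$
\phi(2)=\sum_t\operatorname{tr}(\sqrt\rho\,B_t\sqrt\rho\,B_t)=\sum_{z,z'}\sqrt{p(z)}\,a(z-z')\sqrt{p(z')}\le\|P\| .
$$

Consider $F(\zeta)=\bigoplus_t\rho^\zeta B_t^{2\zeta}$ on the strip $\frac14\le\operatorname{Re}\zeta\le\frac12$. Its singular values depend only on $\operatorname{Re}\zeta$, and $\phi(s)=\|F(\frac1{2s})\|_{2s}^{2s}$. Interpolate with $p_0=2$, $p_1=4$ and $\vartheta=2(s-1)/s$. This gives $\phi(s)\le\phi(2)^{s-1}$ for $1\le s\le2$. Differentiating at $s=1$ yields $-\lambda(\mu)\le\ln\phi(2)$. ∎

Since $f(\gamma_M)=0$, Theorems 1 and 2 prove (3).

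### 3. Cumulative dissipation

We prove the three terms of part (i) separately. Their average then gives the stated bound.

*Width.* Fix $\nu\ne0$ and join two memory energies if they differ by $|\nu|$. The resulting graph is a disjoint union of paths with at most $m_\nu=\min\{D,\lfloor\Delta/|\nu|\rfloor+1\}$ vertices each. Its adjacency matrix has norm at most $2\cos\frac\pi{m_\nu+1}$. Therefore

$$
-\ln\|P\|\ge1-\|P\|\ge\sum_{\nu\ne0}a(\nu)\Big(1-\cos\frac\pi{m_\nu+1}\Big).
$$

This is at least $c_\rho(1+\Delta)^{-2}$. It also gives the qubit example, and it gives (4) because $\sum_\nu a(\nu)\nu^2=2I(\rho)$.

*Dimension.* Each of $\rho$ and $\sqrt\rho$ is a polynomial in the other, so their frequencies generate the same group. This group is isomorphic to $\mathbb Z^{r(\rho)}$. The probability $u_n$ that the walk with steps $a$ is at the origin at time $n$ therefore satisfies $u_n\le C_\rho n^{-r(\rho)/2}$ [20]. Since $P$ is symmetric with nonnegative entries,

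$$
\|P\|^{2n}\le\operatorname{tr}P^{2n}\le Du_{2n}.
$$

For $n=\lceil(eC_\rho D)^{2/r(\rho)}\rceil$ the right side is at most $1/e$. Hence $-\ln\|P\|\ge1/(2n)\ge c_\rho D^{-2/r(\rho)}$.

*The logarithm.* This term is the familiar growth of the relative entropy of asymmetry [21,5]. After $k$ rounds, the record and the memory are obtained from $\rho^{\otimes k}$ by a channel that commutes with time evolution. Data processing for the conditional entropy gives

$$
\mathbb E\lambda(\mu_k)\ge S(\mathcal G\rho^{\otimes(k+1)})-S(\mathcal G\rho^{\otimes k})-S(\rho).
$$

Sum over $k$ and put $\tau=\rho^{\otimes N}$. Then

$$
\beta W_{\rm diss}(N)\ge S(\tau\|\mathcal G\tau)\ge-2\ln\operatorname{tr}\big(\sqrt\tau\sqrt{\mathcal G\tau}\big)\ge-\ln\|\mathcal G\sqrt\tau\|_2^2=-\ln u_N .
$$

The second step is monotonicity of the Rényi divergences in their order. The third replaces $\sqrt\tau$ by $\mathcal G\sqrt\tau$ under the trace and applies Cauchy–Schwarz. Since $u_N<1$ for every $N$ and $u_N\le C_\rho N^{-1/2}$, the right side is at least $c_\rho\ln N$. ∎

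## Appendix B: From measurement records to work

Call an instrument with Kraus operators $K_y:AM\to M$ *sharp* if each operator releases a definite energy $\nu_y$:

$$
K_y(H+H_M)=(H_M+\nu_y)K_y .
$$

A *sharp measurement* is a sequence of $N$ sharp instruments with finitely many outcomes, each chosen according to the earlier outcomes. It starts with the memory in an energy eigenstate $|0\rangle$ and returns it to $|0\rangle$.

**Theorem 3.** *Every sharp measurement with a code length $\ell$ yields a protocol with the same memory such that, for all $\rho$,*

$$
\beta W_{\rm diss}(N)\le\mathbb E\ell(Y)-NS(\rho)+1 .
$$

*Proof.* We use the quasi-static swaps of [15,1]. They *reset* a system from its Gibbs state to an energy eigenstate of Gibbs weight $g$ at cost $\beta^{-1}\ln(1/g)$. They *release* a known energy eigenstate to the Gibbs state with the same gain.

Reset $M$ at the start and release it at the end. These two contributions cancel. In each round, reset a degenerate register and apply a unitary that extends

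$$
|\xi\rangle_{AM}|0\rangle\mapsto\sum_y|0\rangle_A\otimes K_y|\xi\rangle\otimes|y\rangle ,
$$

where $|0\rangle_A$ is a ground state. The battery gains $\nu_y$. This depends only on $y$, so dephasing the battery causes no further disturbance. Measure the register, then release it and $A$. The round gains $\nu_y+\beta^{-1}\ln Z$.

The memory returns to its initial energy, so the expected sum of the $\nu_y$ is $N\operatorname{tr}\rho H$. The total expected gain is therefore $\beta^{-1}N(S(\rho\|\gamma)+S(\rho))$. By (1), the claim holds in the quasi-static limit without the added constant.

To use finitely many swaps, first average $e^{-\ell}$ with the uniform distribution on records. This makes $\ell$ bounded and raises it by at most $\ln2$. Let each reset fail with probability $\delta$, and tune each release to an error $\delta$. For the fixed measurement, the expected work changes by $O(\delta\ln\frac1\delta)$ plus the quasi-static errors, uniformly in $\rho$. Their sum can be made smaller than $\beta^{-1}(1-\ln2)$. ∎

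We will specify some instruments only on an energy-invariant subspace. They are completed by the operators $|0\rangle\langle v|$, where $v$ runs over an energy eigenbasis of the complement. After such an outcome, all remaining copies are measured in the energy basis.

Measuring every copy in the energy basis needs no memory and gives $\beta W_{\rm diss}\le N\ln d+1$. This proves (ii)–(iv) whenever $D$ or $\Delta$ is below a fixed constant, so we assume from now on that they are large. We write $|0\rangle,\dots,|d-1\rangle$ for an eigenbasis of $H$, with energies $E_x$ and $E_0=0$. Constants may depend on $d$ and $H$ and may change from line to line.

## Appendix C: Tracking the energy with a short record

The following code is a causal form of Kolmogorov's chaining argument.

**Theorem 4.** *Let $n$ be a power of two. Let $T_k=X_1+\dots+X_k$ with $X_k\in[0,1]$. There are deterministic rules that compute an integer $y_k$ from $(T_k,y_1,\dots,y_{k-1})$ and an estimate $\hat T_k$ from $(y_1,\dots,y_k)$, such that always*

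$$
|T_k-\hat T_k|\le7\sqrt n .
$$

*There is also a code length with $\mathbb E\ell(y_1,\dots,y_N)\le C(N/n+\ln N)$ for every i.i.d. law of the $X_k$.*

*Proof.* Divide time into blocks of lengths $1,2,4,\dots,n,n,\dots$, and put $\hat T_0=0$. Consider a block $s+1,\dots,s+m$ that follows a block of length $m'$. Its drift estimate is $b=(\hat T_s-\hat T_{s-m'})/m'$. For the first block put $b=0$.

For $k$ in the block, let $h$ be the largest power of two dividing $k-s$. Call $j=\log_2(m/h)$ the *level* of $k$, and $k-h$ its *parent*. Define

$$
\epsilon_j=2^{-j/4}\sqrt m,\qquad e_j=\epsilon_0+\dots+\epsilon_j<7\sqrt m .
$$

Set $\hat T_k=\hat T_{k-h}+bh+\epsilon_jy_k$, where $y_k$ is the integer of least modulus for which $|T_k-\hat T_k|\le e_j$. Such an integer exists because $\epsilon_j\le e_j$. This proves the error bound. The last time in a block has level $0$, so its error is at most $\sqrt m$.

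Let $\xi_k=T_k-T_{k-h}-bh$. If $j\ge1$, the parent is either $s$ or a time of smaller level. Its error is then at most $e_{j-1}=e_j-\epsilon_j$. Rounding $\xi_k/\epsilon_j$ toward zero gives an admissible integer, so $|y_k|\le|\xi_k|/\epsilon_j$. If $j=0$, the same reasoning gives $|y_k|\le1+|\xi_k|/\epsilon_0$.

A sum of $h$ independent centered variables in $[-1,1]$ has $L^8$ norm at most $C\sqrt h$. The errors at both ends of the previous block are at most $\sqrt{m'}$, so $\|b-\mathbb EX\|_8\le C/\sqrt{m'}$. Since $h\le2m'$, it follows that $\|\xi_k\|_8\le C\sqrt h$. This also holds trivially in the first block. At every level we conclude that

$$
\mathbb E|y_k|^8\le C\,4^{-j}.
$$

At level $j$, use the probabilities $q_j(0)=1-\frac124^{-j}$ and $q_j(y)=4^{-j-1}2^{-|y|}$ for $y\ne0$. Then $-\ln q_j(y)\le4^{-j}+C(j+1)|y|^8$. A block has at most $2^j$ times of level $j$, so its expected code length is at most $C\sum_j(j+1)2^{-j}=O(1)$. At most $N/n+\log_2N+2$ blocks meet $[N]$. ∎

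### 1. Pure states

*Proof of (iv).* For a string $x_1\dots x_k$ of levels, let $t\in\mathbb Z^{d-1}$ count the occurrences of $1,\dots,d-1$. Apply Theorem 4 to each count. The combined entry $y_k$ is a function of $t$ and the earlier record. The record determines a point $c_k\in\mathbb Z^{d-1}$ such that $t-c_k\in\{-L,\dots,L\}^{d-1}$, where $L=\lceil7\sqrt n\rceil+1$.

Give the memory one basis state $|z\rangle$ for each point of this box, with energy $\sum_iz_iE_i$. Let $n_k(z)$ be the number of strings of length $k$ with the given record and with counts $c_k+z$. For the input $\psi=\sum_x\psi_x|x\rangle$, write $\psi^t$ for the common amplitude of the length-$k$ strings with counts $t$. We arrange that the unnormalized conditional memory state is

$$
\sum_z\sqrt{n_k(z)}\;\psi^{c_k+z}\,|z\rangle .\tag{5}
$$

This holds for $k=0$. In round $k$, assign to $|x\rangle_A|z\rangle_M$ the counts $t$ obtained from $c_{k-1}+z$ by appending $x$. Define $m_t$ and a unit vector $u_t$ by

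$$
\sqrt{m_t}\,|u_t\rangle=\sum_{(x,z)\text{ with counts }t}\sqrt{n_{k-1}(z)}\,|x\rangle|z\rangle ,
$$

omitting the $t$ for which the right side vanishes. The $u_t$ are orthonormal energy eigenvectors, and they do not depend on $\psi$. By (5), the joint state is $\sum_t\sqrt{m_t}\,\psi^t|u_t\rangle$. Apply

$$
K_y=\sum_{t:\,y_k(t)=y}|t-c_k\rangle\langle u_t| .
$$

This operator releases the energy $\sum_i(c_k-c_{k-1})_iE_i$, which does not depend on $t$. So the instrument is sharp, and its completing outcomes never occur. The number $m_t$ counts the length-$k$ strings with the earlier record and counts $t$. Hence (5) holds at time $k$.

The squared norm of (5) is the probability of the record for a string drawn i.i.d. from $|\psi_x|^2$. Theorem 4 therefore bounds the expected code length by $C(N/n+\ln N)$. At the end, measure $z$ and return the memory to $|0\rangle$. This adds $(d-1)\ln(2L+1)$.

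Choose $n$ to be the largest power of two with $n\le N$ and $(2L+1)^{d-1}\le D$. Theorem 3 gives (iv). ∎

### 2. Mixed states at bounded width

*Proof of (ii).* Let $n$ be the largest power of two with $14\sqrt n\le\Delta$. Apply Theorem 4 to $X_k=E_{x_k}$. Give the memory one basis state for each string of length $k\le N$, with energy $T_k-\hat T_k$. The empty string is the initial state. This memory has width at most $\Delta$.

In round $k$, let $K_y$ append the incoming level to the stored string, restricted to the strings whose record is the earlier record followed by $y$. It releases the energy $\hat T_k-\hat T_{k-1}$, so it is sharp. After round $N$, also measure $T_N$, which has at most $(N+1)^d$ values.

So far we have performed a projective measurement on $\rho^{\otimes N}$ that is diagonal in the product basis. Let $\mathcal P$ be the corresponding pinching. A projective measurement raises entropy by at most the entropy of its outcome. Theorem 4 therefore gives

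$$
S(\mathcal P\rho^{\otimes N})\le NS(\rho)+C(N/n+\ln N).
$$

There is a state $\Omega$ with $\rho^{\otimes N}\le(N+1)^{d^2-1}\Omega$ for all $\rho$ [22]. Within each block of $\mathcal P$, measure the memory in an eigenbasis of $\mathcal P\Omega$ and return it to its initial state. The memory energy is constant on a block, so this step is sharp. Let $\ell$ be minus the logarithm of the observed eigenvalue. By operator monotonicity of the logarithm,

$$
\mathbb E\ell=-\operatorname{tr}\big[\mathcal P(\rho^{\otimes N})\ln\mathcal P\Omega\big]\le S(\mathcal P\rho^{\otimes N})+(d^2-1)\ln(N+1).
$$

Theorem 3 gives (ii). ∎

## Appendix D: Mixed states with a small memory

### 1. Learning while measuring

We first ignore energy conservation.

**Theorem 5.** *For every $n\ge2$ there is a sequential measurement of $n$ copies with one qubit of memory, a code length bounded by $Cn\ln n$, and estimates $\sigma_k$ computed before round $k$, such that for every $\rho$:*

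*(a) $\mathbb E\ell\le nS(\rho)+C\ln^3n$.*

*(b) With probability at least $1-n^{-6}$, $\|\sigma_k-\rho\|\le C\sqrt{(\ln n)/k}$ for all $k\le n$.*

*Proof.* For a unit vector $v$ write $\tau[v]=\langle v|\tau|v\rangle$, and put

$$
\operatorname{dist}(\tau,\sigma)=\max_v\big|\sqrt{\tau[v]}-\sqrt{\sigma[v]}\big| .
$$

Fix a small constant $\eta\le1/2$, depending on $d$, and put $n_0=\lceil16\eta^{-4}\ln n\rceil$. Start from $\sigma=\mathbb 1/d$. Run the following stage for $t=1,4,16,\dots$ until the copies are used up.

1. Take an eigenbasis $e_i$ of $\sigma$. Let $\mathcal V$ consist of the $d^2$ vectors $e_i$, $(e_i+e_j)/\sqrt2$ and $(e_i+\mathrm ie_j)/\sqrt2$ with $i<j$. Define
$$
s_v=\sigma[v]+\frac1t,\qquad O_v=\frac{|v\rangle\langle v|-\sigma[v]\mathbb 1}{\sqrt{s_v}},\qquad U_v=e^{\mathrm i\eta O_v/\sqrt t}.
$$
2. For each $v\in\mathcal V$, perform $n_0$ runs. A run starts with the pointer qubit in $|+\rangle$. On each of $t$ copies, apply $U_v$ controlled by the pointer, then measure the copy in the basis $e_i$. Finally, measure the Pauli operator $Y$ on the pointer.
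3. Let $\hat g_v$ be the average pointer outcome divided by $\eta$. Replace $\sigma$ by a state $\sigma'$ with $|\sqrt t\operatorname{tr}\sigma'O_v-\hat g_v|\le12\eta$ for all $v\in\mathcal V$. If there is none, keep $\sigma$.

Write $s_i=s_{e_i}$. Code the outcome $e_i$ with probability $s_i/(1+d/t)$, and each pointer outcome with probability $1/2$. Every stage that starts has $t\le4n$, so $\ell\le Cn\ln n$. Call a stage *good* if it starts with $\operatorname{dist}(\rho,\sigma)\le t^{-1/2}$. The first stage is good.

We use one elementary fact twice. Suppose that a Hermitian matrix $\delta$ has $|\delta[v]|\le\alpha\sqrt{s_v/t}$ for all $v\in\mathcal V$. Polarization, followed by Cauchy–Schwarz, gives

$$
|\delta_{ij}|\le C\alpha\sqrt{(s_i+s_j)/t},\qquad|\delta[v]|\le C\alpha\sqrt{s_v/t}\quad\text{for all unit vectors }v.\tag{6}
$$

*Accuracy.* In a good stage we have $\rho[v]\le2s_v$ and $s_v\le2\rho[v]+3/t$. The numbers $g_v=\sqrt t\operatorname{tr}\rho O_v$ satisfy $|g_v|\le3$, and $\operatorname{tr}\rho O_v^2\le3$. The bound $|e^{\mathrm ix}-1-\mathrm ix|\le x^2/2$ gives

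$$
\big|\operatorname{tr}\rho U_v-e^{\mathrm i\eta g_v/t}\big|\le6\eta^2/t .
$$

Measuring the copies does not affect the marginal state of the pointer. Its mean outcome is therefore $\operatorname{Im}(\operatorname{tr}\rho U_v)^t$. This is within $6\eta^2$ of $\sin\eta g_v$, and so within $11\eta^2$ of $\eta g_v$. The runs are independent. By Hoeffding's inequality, $|\hat g_v-g_v|\le12\eta$ except with probability $n^{-7}$.

Suppose that this holds for all $v\in\mathcal V$. Then $\rho$ is admissible in step 3, and $\delta=\rho-\sigma'$ obeys (6) with $\alpha=24\eta$. Thus $|\delta[v]|\le C\eta(\sqrt{\rho[v]/t}+1/t)$ for all unit vectors $v$. Treating the cases $\rho[v]\le1/t$ and $\rho[v]>1/t$ separately, we obtain

$$
\big(\sqrt{\rho[v]}-\sqrt{\sigma'[v]}\big)^2\le\min\Big\{|\delta[v]|,\frac{\delta[v]^2}{\rho[v]}\Big\}\le\frac{C\eta}t .
$$

For small $\eta$ this is at most $1/(4t)$, so the next stage is good.

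At most $n$ averages $\hat g_v$ are computed, so all stages are good with probability at least $1-n^{-6}$. A round $k$ in stage $t$ satisfies $k\le Ct\ln n$. Since $\|\rho-\sigma\|\le2\operatorname{dist}(\rho,\sigma)$, this proves (b).

*Code length.* The next estimate is a variant of the comparison between relative entropy and infidelity in [23]. Condition on the history before a good stage. Each copy is measured in an equal mixture of $\rho$ and $U_v\rho U_v^\dagger$. Let $\tau$ be either of these states. Then $S(\tau)=S(\rho)$ and

$$
\operatorname{dist}(\tau,\rho)\le\|(U_v-\mathbb 1)\sqrt\rho\|_2\le\eta\sqrt{3/t}.
$$

So $\operatorname{dist}(\tau,\sigma)\le2/\sqrt t$, and $\delta=\tau-\sigma$ obeys (6) with $\alpha=8$.

Put $\tilde\sigma=\sigma+\mathbb 1/t$. Let $q_{ij}=(\ln s_i-\ln s_j)/(s_i-s_j)$, read as $1/s_i$ when $s_i=s_j$. The logarithm is operator concave, so it lies below its tangent at $\tilde\sigma$. Using $\tilde\sigma+\delta=\tau+\mathbb 1/t$ and $\operatorname{tr}\delta=0$, we find

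$$
\begin{aligned}
-\operatorname{tr}\tau\ln\tilde\sigma-S(\tau)&\le\operatorname{tr}\tau\big[\ln(\tilde\sigma+\delta)-\ln\tilde\sigma\big]\le\sum_{i,j}\tau_{ji}\delta_{ij}q_{ij}\\
&=\sum_{i,j}|\delta_{ij}|^2q_{ij}-\frac1t\sum_i\frac{\delta_{ii}}{s_i}\le\frac{C\ln n}t .
\end{aligned}
$$

The last step uses (6), $(s_i+s_j)q_{ij}\le2+|\ln(s_i/s_j)|\le2+\ln(1+t)$, and $\delta_{ii}\ge-s_i$. Normalizing the code adds at most $d/t$ per copy.

A stage has at most $d^2n_0t$ copies and $d^2n_0$ pointer outcomes. A good stage therefore exceeds the entropy of its copies by $O(\ln^2n)$ in expectation. There are $O(\ln n)$ stages. Stages that are not good contribute $O(n^{-5}\ln n)$ in total. This proves (a). ∎

### 2. Restoring energy conservation

*Proof of (iii).* The energies $E_x$ generate a free abelian group of rank $r$. Choose a basis $\omega\in\mathbb R^r$ and write $E_x=\omega\cdot v_x$ with $v_x\in\mathbb Z^r$. We process the copies in blocks of length $n$.

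*An infinite ladder.* Take states $|z\rangle$, $z\in\mathbb Z^r$, with energy $\omega\cdot z$ and shifts $\Gamma^M_v$. The ladder starts in $|0\rangle$, and the pointer has zero Hamiltonian. Let $J_y$ be the Kraus operators of round $k$ in Theorem 5. Let $c_k\in\mathbb Z^r$ be the rounding of $\sum_{j\le k}\sum_x\langle x|\sigma_j|x\rangle v_x$, which is known before round $k$. Use the instrument

$$
K_y=\sum_xJ_y\big(|x\rangle\langle x|\otimes\mathbb 1\big)\otimes\Gamma^M_{v_x-c_k+c_{k-1}} .
$$

It releases the energy $\omega\cdot(c_k-c_{k-1})$, so it is sharp.

Under the Fourier transform, $|0\rangle$ becomes the constant function of $\theta\in[0,2\pi)^r$, and $\Gamma^M_v$ becomes multiplication by $e^{\mathrm i\theta\cdot v}$. Up to a phase, $K_y$ acts at $\theta$ as $J_y$ preceded by $U_\theta=\sum_xe^{\mathrm i\theta\cdot v_x}|x\rangle\langle x|$. The record is therefore distributed as in Theorem 5 with input $U_\theta\rho U_\theta^\dagger$, averaged over uniform $\theta$. These inputs have the same entropy and the same diagonal as $\rho$. So (a) still holds. Put $\bar v=\sum_x\langle x|\rho|x\rangle v_x$. Summing (b) over rounds gives

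$$
\|c_k-k\bar v\|_\infty\le C\sqrt{n\ln n}\quad\text{with probability at least }1-n^{-6}.\tag{7}
$$

*Position of the ladder.* Suppose that the ladder were measured after round $k$, and at no earlier time, with result $z$. Let $Q_s$ project onto the strings with $v_{x_1}+\dots+v_{x_k}=s$. Let $J$ be the product of the $J_y$ along a record. The probability of that record together with $z+c_k=s$ is

$$
\operatorname{tr}\big[J\,(Q_s\rho^{\otimes k}Q_s\otimes|+\rangle\langle+|)\,J^\dagger\big].
$$

Summing over records gives $\operatorname{tr}Q_s\rho^{\otimes k}$. Hence $z+c_k$ is distributed as a sum of $k$ bounded i.i.d. vectors of mean $\bar v$. By Hoeffding's inequality and (7), there is $L=O(\sqrt{n\ln n})$ such that

$$
\Pr[\,\|z\|_\infty>L\,]\le2n^{-6}\quad\text{for each }k\le n .\tag{8}
$$

*A finite ladder.* Keep only the box $\|z\|_\infty\le L$, and follow each $K_y$ by the projector onto the box. In the complementary event, an *overflow*, measure the ladder and the pointer and return them to their initial state. The rest of the block is then measured in the energy basis. The shifts are bounded, so there are finitely many outcomes, and all of them are sharp. If no overflow occurs, measure and reset the memory at the end of the block.

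To compare the two ladders, purify the inputs and hold the outcomes in coherent registers. Each round is then an isometry. Inserting the $n$ projectors changes the final vector by at most the sum of the norms that they would individually remove from the unprojected vector. By (8), this is at most $n\sqrt{2n^{-6}}$. So an overflow has probability $O(n^{-2})$, and the two distributions of the outcomes $y$ differ by $O(n^{-2})$ in total variation.

Use one bit to flag an overflow. Without overflow, use the code of Theorem 5 and a uniform code for the final memory measurement. With overflow, use a uniform code on all such records. All lengths are $O(n\ln n)$, so a block has expected code length at most $nS(\rho)+C\ln^3n$.

The memory has dimension $2(2L+1)^r\le C(n\ln n)^{r/2}$ and width $O(L)$. For a small constant $c$, the dimension is at most $D$ when

$$
n=\min\big\{N,\lfloor cD^{2/r}/\ln D\rfloor\big\}.
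$$

There are $\lceil N/n\rceil$ blocks. A shorter final block uses the construction for its own length, or an energy measurement if it has one copy. Theorem 3 gives (iii). ∎

### 3. Individual states

Suppose it is known that the frequencies of $\rho$ lie in a given finitely generated group $\Lambda$ of rank $r'\ge1$. Subtract from each level a fixed representative of its coset modulo $\Lambda$. This gives a Hamiltonian $H'$ with levels in $\Lambda$ and Gibbs state $\gamma'$.

In each round, reset a system with Hamiltonian $H'$, swap the copy into it, and release $A$. The battery shift in the swap depends only on the coset. Since $\rho$ is block diagonal in the cosets, it is not disturbed. The expected gain is $\beta^{-1}[S(\rho\|\gamma)-S(\rho\|\gamma')]$, so this step has no dissipation in the quasi-static limit.

Applying the construction above to $H'$ proves (iii) with $r'$ in place of $r$. Taking $\Lambda$ to be the group generated by the frequencies of $\rho$ shows that the exponent $2/r(\rho)$ in (i) is optimal for every coherent state.
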